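# Tiny Tasks Without Memorylessness

Claude

*Autonomous unpublished manuscript*

### Two-sided sojourn time bounds for single-queue fork-join systems with iid tasks

**Abstract.** In a single-queue fork-join system, each job is cut into $k$ tasks, which $l$ workers draw from one queue. Bora, Walker, and Fidler bounded the job sojourn time from above for exponential tasks and renewal arrivals, and treated scheduling overhead by an approximation. We bound the sojourn time from both sides for iid task times $Q$ with any distribution of finite variance, and for any arrival process independent of the tasks. If a job departs when its own tasks finish, its sojourn time is the waiting time of the ideally partitioned system plus the time it would need on an empty cluster, up to a mean absolute error of $6\,\mathsf E[Q^2]/\mathsf E[Q]$. This error bound does not depend on $k$, $l$, or the load. For $l\ge2$ its order is optimal in the worst case over $k$ and the arrivals. When $Q$ has an exponential moment we obtain two-sided tail bounds and, for renewal arrivals, an exponential bound that contains the earlier one. Finally, for Poisson arrivals, in-sequence departures, and exponential execution times with new-better-than-used overhead, we find the granularity that minimizes the mean sojourn time as the overhead tends to zero.

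## 1 Introduction

A parallel job is finished only when its slowest task is finished. Cutting the job into many more tasks than there are workers shortens these stragglers, which is the argument for "tiny tasks" [3]. Each task also costs time to schedule, so there is a best granularity. Finding it requires an analysis that is accurate on the time scale of one task, and one that gives lower bounds as well as upper bounds.

Bora, Walker, and Fidler [1], extending [2], studied this trade-off on Apache Spark and with the stochastic network calculus. Their main theorem [1, Th. 2] is an upper bound for exponential tasks. Its proof needs the remaining time of a running task to be independent of its age. Even a constant overhead destroys this property, so their formulas with overhead are approximations. This paper removes the exponential assumption and supplies matching lower bounds.

### 1.1 Systems and models

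Jobs arrive at times $A(1)\le A(2)\le\cdots$ to an initially empty system with $l$ identical workers. Each job has $k$ tasks, and $\kappa=k/l$. Task service times are iid copies of a positive random variable $Q$ and are independent of the arrivals. They include any per-task overhead. We assume $\mathsf E[Q^2]<\infty$ and write
$$m=\mathsf E[Q],\qquad \sigma^2=\operatorname{Var}(Q),\qquad r=\frac{\mathsf E[Q^2]}{m}=m+\frac{\sigma^2}{m}.$$
The **workload** $L(n)$ is the sum of the task times of job $n$.

In the **single-queue fork-join** model, a free worker takes the first task from a common FIFO queue. The **sojourn time** $T(n)$ runs from $A(n)$ until all tasks of job $n$ are finished. The **in-sequence sojourn time** $\hat T(n)\ge T(n)$, which is the variant analyzed in [1], runs until all earlier jobs are finished as well.

In the **split-merge** model, each job has the cluster to itself. We write $\Delta(n)$ for the time that the tasks of job $n$ need when they start on $l$ idle workers.

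In the **ideal partition**, each job is cut into $l$ equal pieces. This is a single-server queue with service times $L(n)/l$. Its waiting and sojourn times are $W^{\rm id}(n)$ and $T^{\rm id}(n)=W^{\rm id}(n)+L(n)/l$.

All three models are driven by the same arrivals and tasks.

### 1.2 Tiny tasks with general distributions

Our main result, Th. 1, connects the three models:
$$\mathsf E\,\bigl|T(n)-W^{\rm id}(n)-\Delta(n)\bigr|\le 6r .$$
The variables $W^{\rm id}(n)$ and $\Delta(n)$ are independent. The theorem also identifies the mean cost of the join, to within $4r$, as the mean of the **straggler delay** $X_k$, defined by
$$\mathsf P[X_k\le x]=\prod_{j=0}^{k-1}\mathsf P\Bigl[Q\le x+\frac{jm}{l}\Bigr]. \tag{1}$$
For unbounded $Q$ and $k\ge l$, this cost tends to infinity with $l$, while the error bound stays fixed. For tasks with an exponential moment, the theorem includes two-sided tail bounds.

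Th. 2 extends the exponential bound of [1] to general light-tailed tasks. For exponential execution times with constant overhead $c$, it shows that the approximate fork-join quantile of [1] becomes a true bound when $c$ is added to it. Th. 3 gives sharper bounds for the overhead model of [1], and Cor. 1 uses Th. 1 and Th. 3 to optimize the granularity.

## 2 Workload calculus for parallel systems

### 2.1 Notation and background

We write $[x]_+=\max\{0,x\}$ and $\mathsf M_Q(s)=\mathsf E[e^{sQ}]$, and we use $\le_{\rm st}$ for the usual stochastic order. For $s>0$ let
$$r_s=\mathsf E[Q^2e^{sQ}]/m\ \ge r.$$

Number the tasks consecutively across jobs. Task $i$ has service time $Q_i$, arrives at time $a_i$, and starts at time $V_i$. Following Kiefer and Wolfowitz [4], let $w(i)\in\mathbb R^l$ list the earliest times at which the workers could start task $i$. Thus $w(1)=(a_1,\dots,a_1)$. To get $w(i+1)$, add $Q_i$ to a smallest coordinate of $w(i)$, and then raise every coordinate below $a_{i+1}$ to $a_{i+1}$.

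We have $V_i=\min w(i)$, which is nondecreasing in $i$. The average $\bar w(i)$ of the coordinates satisfies
$$\bar w(i+1)\ge\max\{a_{i+1},\ \bar w(i)+Q_i/l\}, \tag{2}$$
and $\bar w(i+1)=\bar w(i)+Q_i/l$ within a job. The gap between average and minimum is the work in progress per worker,
$$b_i=\bar w(i)-V_i=\frac1l\sum_{j<i}[V_j+Q_j-V_i]_+ . \tag{3}$$
Fewer than $l$ terms of this sum are nonzero.

Job $n$ finds the **backlog per worker** $y(n)=\bar w(nk-k+1)-A(n)$. The start times of a single server with service times $Q_i/l$ obey (2) with equality, so
$$y(n)\ge W^{\rm id}(n). \tag{4}$$

We use three classical inequalities.

- *Lorden* [5]: the renewal function $U(x)=\sum_{j\ge0}\mathsf P[Q_1+\dots+Q_j\le x]$ satisfies $U(x)\le(x+r)/m$ for $x\ge0$.
- *Kingman* [6]: a random walk started at $0$, with iid steps of mean $-d<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2d)$.
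- *Ville*: a nonnegative supermartingale with initial mean $z$ ever reaches $x>0$ with probability at most $z/x$.

### 2.2 State of the art

*Exponential tasks.* Let $Q\sim\text{Exp}(\mu)$ and $k\ge l$, and let the inter-arrival times be iid copies of $A$. Then [1, Th. 2] gives
$$\mathsf P[\hat T(n)\ge\tau]\le\Bigl(\frac{l\mu}{l\mu-\theta}\Bigr)^{k-1}\prod_{i=1}^l\frac{i\mu}{i\mu-\theta}\;e^{-\theta\tau} \tag{5}$$
for every $\theta\in(0,\mu)$ with $\mathsf M_Q(\theta/l)^k\,\mathsf E[e^{-\theta A}]\le1$, and a similar bound for task waiting times. The case $k=l$ is treated in [7]. Exact computational analyses of batch queues with exponential servers go back to Neuts [8] and to Nelson, Towsley, and Tantawi [9].

*General multi-server queues.* Sadowsky and Szpankowski [10] give tail asymptotics of waiting times with batch arrivals and a fixed number of servers. Gamarnik and Goldberg [11] compare a queue with one whose servers never idle. Building on this, Li and Goldberg [12] and Hong [13] bound the queue length uniformly in the number of servers, assuming more than two moments and a bounded mean residual service time, respectively. These results do not address the join. Grosof, Harchol-Balter, and Scheller-Wolf [14] bound mean response times of several parallel models to within a load-independent constant of a single fast server. They assume Poisson arrivals and a bounded expected remaining job size.

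*One job in isolation.* Kruskal and Weiss [15] and Bast [16] study the balance between load imbalance and overhead for a single job. Coffman, Flatto, and Whitt [17] prove limit laws for its completion time and identify the stationary law of the remaining task times.

We know of no earlier two-sided bound on the job sojourn time, for general tasks, whose error is of the order of one task uniformly in $k$, $l$, and the load.

## 3 Split-merge service with general tiny tasks

We first bound the work in progress. The bound holds on every sample path and does not involve the arrivals, so it can be applied at a task chosen with knowledge of the future.

**Lemma 1 (Work in progress).** *Let $G\ge0$ and $c_1,c_2,\dots$ satisfy $Q_{i-1}+\dots+Q_{i-j}\ge c_j-G$ for $1\le j<i$. Then*
$$b_i\le\frac Gl+\frac2l\sum_{j=1}^{i-1}\Bigl[Q_{i-j}-\frac{c_j}{2l}\Bigr]_+ .$$

*Proof.* By (2) and (3),
$$V_{i-j}\le\bar w(i-j)\le V_i+b_i+(G-c_j)/l.$$
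Also $V_{i-j}\le V_i$. Averaging these two bounds gives
$$[V_{i-j}+Q_{i-j}-V_i]_+\le\frac12\Bigl(b_i+\frac Gl\Bigr)+\Bigl[Q_{i-j}-\frac{c_j}{2l}\Bigr]_+ .$$
Sum over the fewer than $l$ indices for which the left side is positive. By (3),
$$lb_i\le\tfrac12(lb_i+G)+\sum_j\bigl[Q_{i-j}-c_j/(2l)\bigr]_+,$$
which rearranges to the claim. ∎

The next lemma says that a job is affected by the average backlog it finds, and very little by how that backlog is spread over the workers.

**Lemma 2 (Service of one job).** *There are random variables $\Delta^-\le\Delta^+$, with $\Delta^+$ depending only on the tasks of job $n$, such that both $\Delta(n)$ and $T(n)-y(n)$ lie in $[\Delta^-,\Delta^+]$, and*
$$\kappa m+\mathsf E[X_k]-4r\le\mathsf E[\Delta^-]\le\mathsf E[\Delta^+]\le\kappa m+\mathsf E[X_k]+r/2. \tag{6}$$
*If $r_s<\infty$ and $u>0$, then outside an event of probability at most $2(l-1+r/m)e^{-u}$, both $\Delta(n)$ and $T(n)-y(n)$ are at least*
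$$\Delta^+-4r_s-(r+2/s)\,u/l. \tag{7}$$

The split-merge system is a single server with service times $\Delta(n)$, so its maximum stable utilization is $\kappa m/\mathsf E[\Delta(n)]$. Hence (6) also bounds the stability region studied in [1, Sec. 4.2] for general tasks.

*Proof.* Let $N=nk$. Read the tasks backward from the end of job $n$, putting $q_j=Q_{N-j}$, and continue this sequence past the first task with independent copies of $Q$. Set
$$S_j=q_0+\dots+q_{j-1},\qquad h_j=(1-1/l)\,q_j-S_j/l.$$
Since $\bar w$ grows by exactly $Q_i/l$ within a job,
$$T(n)-y(n)=\frac{L(n)}{l}+\max_{j<k}\{h_j-b_{N-j}\}. \tag{8}$$
The same formula gives $\Delta(n)$ if the $b$'s are computed in a system containing only job $n$. The bounds we take from Lem. 1 are infinite sums of nonnegative terms that depend only on the tasks, so they hold for both sets of $b$'s. We realize (1) as
$$X_k=\max_{j<k}\{q_j-jm/l\}.$$

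*Upper bound.* Put $\Delta^+=L(n)/l+\max_{j<k}h_j$. We have
$$h_j=\Bigl(1-\frac1l\Bigr)\Bigl(q_j-\frac{jm}{l}\Bigr)+\frac1l\Bigl(\bigl(1-\tfrac1l\bigr)jm-S_j\Bigr).$$
The first term is at most $X_k$, because $X_k\ge0$. The last bracket is a random walk with drift $-m/l$, so its expected supremum is at most $l\sigma^2/(2m)$ by Kingman's inequality. Since $\sigma^2/m\le r$, this proves the upper bound in (6).

*Resampling around the straggler.* Let $J$ be the smallest index attaining $X_k$. If $J=j\ge1$, then $q_j-q_0\ge jm/l$. Therefore
$$\mathsf E[q_J]-m\le\sum_{j\ge1}\mathsf E\bigl[(q_j-q_0)\mathbf 1\{q_j-q_0\ge jm/l\}\bigr]\le\frac lm\,\mathsf E\bigl[[q_1-q_0]_+^2\bigr]=\frac{l\sigma^2}{m}. \tag{9}$$

Condition on $(J,q_J)$. The other $q_j$ with $j<k$ are then independent, and each is conditioned only to lie below the threshold $q_J+(j-J)m/l$, strictly so if $j<J$. The $q_j$ with $j\ge k$ are unaffected. On an enlarged probability space we can therefore find variables $\tilde q_j\ge q_j$, $j\ne J$, that are iid copies of $Q$ given $(J,q_J)$, with $\tilde q_j=q_j$ for $j\ge k$.

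The total increase $\Lambda=\sum_{j\ne J}(\tilde q_j-q_j)$ satisfies
$$\mathsf E[\Lambda]=(k-1)m-(km-\mathsf E[q_J])\le l\sigma^2/m \tag{10}$$
by (9). The coupling also gives $\mathsf E[S_J]\le m\,\mathsf E[J]$. Since $h_J=X_k-q_J/l+(Jm-S_J)/l$, we get
$$\mathsf E[h_J]\ge\mathsf E[X_k]-m/l-\sigma^2/m. \tag{11}$$

*Lower bound.* Apply Lem. 1 at $i=N-J$, with $G=\Lambda$ and $c_j=\tilde q_{J+1}+\dots+\tilde q_{J+j}$, where $c_0=0$. It gives $b_{N-J}\le\Lambda/l+\Phi$, with
$$\Phi=\frac2l\sum_{j\ge1}\Bigl[\tilde q_{J+j}-\frac{c_j}{2l}\Bigr]_+=\frac1{l^2}\sum_{j\ge1}\bigl[(2l-1)\tilde q_{J+j}-c_{j-1}\bigr]_+ .$$
By Lorden's inequality,
$$\mathsf E[\Phi]=\frac1{l^2}\,\mathsf E\int_0^{(2l-1)Q}U(x)\,dx\le\frac{(2l-1)^2r/2+(2l-1)r}{l^2}<2r.$$
Put $\Delta^-=L(n)/l+h_J-\Lambda/l-\Phi$. This is a lower bound by (8). By (10) and (11),
$$\mathsf E[\Delta^-]\ge\kappa m+\mathsf E[X_k]-m/l-2\sigma^2/m-2r,$$
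and $m/l+2\sigma^2/m\le2r$. This completes (6).

*Tail bound.* Apply Lem. 1 at task $N-j$, with $im/2$ as the $i$th constant. It gives $b_{N-j}\le\Phi_j:=(G_j+2F_j)/l$, where
$$G_j=\sup_{i\ge0}\Bigl\{\frac{im}{2}-q_{j+1}-\dots-q_{j+i}\Bigr\},\qquad F_j=\sum_{i\ge1}\Bigl[q_{j+i}-\frac{im}{4l}\Bigr]_+ .$$
The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ implies $\mathsf E[e^{(m/2-Q)/r}]\le1$. Ville's inequality then gives $\mathsf P[G_j>ru]\le e^{-u}$.

The terms of $F_j$ are independent. Using $\ln z\le z-1$ and bounding the resulting sum by an integral,
$$\ln\mathsf E[e^{sF_j}]\le\frac{4l}{m}\,\mathsf E\int_0^Q(e^{sv}-1)\,dv\le2lsr_s .$$
Hence $\mathsf P[F_j>2lr_s+u/s]\le e^{-u}$. With $x_0=4r_s+(r+2/s)u/l$ we obtain $\mathsf P[\Phi_j>x_0]\le2e^{-u}$.

Let $J'$ attain $\max_{j<k}h_j$. By (8), both quantities in the lemma are at least $\Delta^+-\Phi_{J'}$. Since $h_{J'}\ge h_0\ge0$, the event $J'=j$ requires $S_j\le(l-1)q_j$. This condition involves only $q_0,\dots,q_j$, so it is independent of $\Phi_j$. Thus
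$$\mathsf P[\Phi_{J'}>x_0]\le2e^{-u}\sum_{j\ge0}\mathsf P[S_j\le(l-1)q_j]=2e^{-u}\,\mathsf E[U((l-1)Q)].$$
Lorden's inequality bounds the last expectation by $l-1+r/m$. ∎

## 4 Single-queue fork-join with general tiny tasks

**Theorem 1 (Fork-join model with general tiny tasks).** *Let the task times be iid with finite variance, and let the arrival process be arbitrary but independent of them. The following hold for all $k,l,n\ge1$.*

*(a) The sojourn time satisfies*
$$\mathsf E\,\bigl|T(n)-W^{\rm id}(n)-\Delta(n)\bigr|\le6r.$$

*(b) With $X_k$ as in (1),*
$$-4r\le\mathsf E[T(n)]-\mathsf E[T^{\rm id}(n)]-\mathsf E[X_k]\le\tfrac32r.$$

*(c) Suppose that $r_s<\infty$. Let $\delta\in(0,1)$ and*
$$x=5r_s+\frac{r+3/s}{l}\,\ln\frac{2(l+r/m)}{\delta}.$$
*Then for all $\tau$,*
$$\mathsf P[W^{\rm id}(n)+\Delta(n)>\tau+x]-\delta\ \le\ \mathsf P[T(n)>\tau]\ \le\ \mathsf P[W^{\rm id}(n)+\Delta(n)>\tau-x]+\delta.$$

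*Moreover, for every task distribution and every $l\ge2$, there are $k$, $n$, and arrival times for which the left side of (a) exceeds $r/5$.*

The theorem needs neither stability nor independent inter-arrival times. Any upper or lower bound for the single-server waiting time $W^{\rm id}(n)$, for instance under Markov-modulated arrivals, therefore transfers to the fork-join system.

If tasks are made smaller by scaling a fixed light-tailed distribution, we can take $s$ proportional to $1/m$. The shift in (c) is then $O\bigl(m(1+\ln(1/\delta)/l)\bigr)$. It remains a bounded number of mean task times even for $\delta=e^{-l}$. We have not optimized the constants.

### 4.1 The backlog found by a job

The remaining ingredient is an auxiliary converse to (4). Its proof adapts the comparison with never-idle servers and the time reversal of [11], and it uses the stationary configuration identified in [17].

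**Lemma 3 (Backlog).** *We have $y(n)\le_{\rm st}W^{\rm id}(n)+Y^\sharp$. Here $Y^\sharp=(Q_1^\sharp+\dots+Q_{l-1}^\sharp)/l$, and the $Q_j^\sharp$ are iid, independent of the system, with the length-biased law $x\,\mathsf P[Q\in dx]/m$.*

*Proof.* Superpose $l$ independent stationary renewal processes with gap distribution $Q$, independent of the arrivals. Take the Palm version of the superposition, with points $\dots<t_0<t_1=0<t_2<\cdots$. We use two standard facts [18, Ch. 1]. First, the configuration seen from $t_i$ has the same law for every $i$. Second, in that configuration one process, the owner of $t_i$, has iid gaps on both sides of $t_i$, and the other $l-1$ processes are independent and stationary.

Let $Q_i$ be the owner's gap that begins at $t_i$, for $i\ge1$. Each is a fresh draw, so the $Q_i$ are iid, and we use them as the task times. Let $e(i)$ list the distances from $t_i$ to the first point at or after $t_i$ in each process. Its smallest coordinate is $0$. Define
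$$V_1^+=a_1,\qquad V_{i+1}^+=\max\{a_{i+1},\,V_i^++t_{i+1}-t_i\}.$$
This describes a cluster that freezes whenever a worker has nothing to do. We claim that, after sorting both vectors,
$$w(i)\le V_i^++e(i)\quad\text{coordinatewise}. \tag{12}$$
This holds for $i=1$. Adding $Q_i$ to the smallest coordinate on each side and sorting preserves the inequality. The right side becomes $V_i^++t_{i+1}-t_i+e(i+1)$. Both this vector and the constant $a_{i+1}$ are at most $V_{i+1}^++e(i+1)$, which completes the induction.

Now fix a task $N$ and put $d_j=t_N-t_{N-j}$. Then
$$V_N^+=\max_{0\le j<N}\{a_{N-j}+d_j\}. \tag{13}$$
At $t_N$, the non-owners have independent pairs $(B_i,R_i)$, $1\le i<l$, of age and residual time, and $Q_i^\sharp=B_i+R_i$ is length-biased. List the gaps that end at or before $t_N$ as $Q_1',Q_2',\dots$, in the order in which they are entered when moving backward in time. They are iid copies of $Q$, independent of these pairs and of $Q_N$.

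Start from the vector $(0,B_1,\dots,B_{l-1})$ and add $Q_1',\dots,Q_j'$ in turn, each to a smallest coordinate. The minimum of the resulting vector is $d_j$. Hence
$$l\,d_j\le\sum_{i<l}B_i+Q_1'+\dots+Q_j'. \tag{14}$$
Combining (12), (13), and (14),
$$\bar w(N)\le\max_{0\le j<N}\Bigl\{a_{N-j}+\frac{Q_1'+\dots+Q_j'}{l}\Bigr\}+Y^\sharp .$$
Let $N$ be the first task of job $n$. The maximum, less $A(n)$, then has the law of $W^{\rm id}(n)$ and is independent of $Y^\sharp$. ∎

### 4.2 Proof of Theorem 1

Since $\mathsf E[Q_j^\sharp]=r$, (4) and Lem. 3 show that $y(n)-W^{\rm id}(n)$ is nonnegative with mean at most $r$. By Lem. 2,
$$\mathsf E\,|T(n)-y(n)-\Delta(n)|\le\mathsf E[\Delta^+-\Delta^-]\le\tfrac92r.$$
This proves (a). Adding the bounds on $\mathsf E[y(n)]$ to (6) proves (b).

For (c), take $u=\ln(2(l+r/m)/\delta)$. Outside the exceptional event of Lem. 2, (4) and (7) give $T(n)\ge W^{\rm id}(n)+\Delta(n)-x$. This yields the lower bound.

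For the upper bound, $T(n)\le y(n)+\Delta^+$, and these two terms are independent. Hence
$$T(n)\le_{\rm st}W^{\rm id}(n)+Y^\sharp+\Delta^+.$$
Since $\mathsf E[e^{sQ_j^\sharp}]=\mathsf E[Qe^{sQ}]/m\le1+sr_s$, we have $\mathsf P[Y^\sharp>r_s+u/(sl)]\le e^{-u}$. Together with (7), this shows that $Y^\sharp+\Delta^+\le\Delta(n)+x$ outside an event of probability at most $2(l+r/m)e^{-u}=\delta$.

For the last assertion, take $k=1$ and let all jobs arrive at time $0$. Then $W^{\rm id}(n)+\Delta(n)-T(n)=b_n$. We use the variance identity familiar from Kingman's multi-server bounds [19]. The quantity $\xi(i)=\sum_j(w_j(i)-\bar w(i))^2$ satisfies
$$\xi(i+1)-\xi(i)=(1-1/l)Q_i^2-2Q_ib_i,$$
and $Q_i$ is independent of $b_i$. The coordinates of $w(n+1)$ differ by at most $\max_{i\le n}Q_i$, so $\mathsf E[\xi(n+1)]\le l\,\mathsf E[\max_{i\le n}Q_i^2]=o(n)$. Summing the identity gives
$$\frac1n\sum_{i\le n}\mathsf E[b_i]\to\Bigl(1-\frac1l\Bigr)\frac r2\ge\frac r4 .$$
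So $\mathsf E[b_n]>r/5$ for some $n$. ∎

### 4.3 Exponential sojourn time bounds

For renewal arrivals we also obtain a bound of the form (5). For a given $s>0$ define
$$\psi(a)=\mathsf E[e^{s(Q-a)}\mid Q>a],\qquad\psi_*=\inf_a\psi(a)\ge1,$$
where $a\ge0$ ranges over the ages with $\mathsf P[Q>a]>0$.

**Theorem 2 (Exponential bound).** *Let the inter-arrival times be iid copies of $A$. Let $\theta>0$ and $s=\theta/l$ satisfy $\mathsf M_Q(s)^k\,\mathsf E[e^{-\theta A}]\le1$. Then for all $n\ge1$,*
$$\mathsf P[\hat T(n)\ge\tau]\le\mathsf M_Q(s)^{k-1}\;\mathsf E\Bigl[e^{\theta\max\{Q,R_1,\dots,R_{l-1}\}}\prod_{i<l}\frac{\psi(R_i)}{\psi_*}\Bigr]\,e^{-\theta\tau},$$
*where $Q,R_1,\dots,R_{l-1}$ are independent and each $R_i$ has density $\mathsf P[Q>x]/m$.*

For exponential tasks, $\psi$ is constant and the $R_i$ are exponential, so Th. 2 reduces exactly to (5).

*Proof.* Use the construction of Lem. 3 with $N=nk$. Let $X=\max\{Q_N,R_1,\dots,R_{l-1}\}$ and $j_p=(p+1)k-1$. By (12) and (13),
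$$\hat T(n)\le X+\max_{0\le p<n}\zeta_p,\qquad\zeta_p=d_{j_p}-A(n)+A(n-p).$$
Define
$$\Pi_p=\exp\Bigl(s\sum_{i<l}B_i+s\sum_{j\le j_p}Q_j'-\theta\bigl(A(n)-A(n-p)\bigr)\Bigr).$$
Let $\mathcal F_p$ be generated by $Q_N$, the $R_i$, the last $p$ inter-arrival times, and the points of each process in $[t_N-d_{j_p},t_N]$. The ratio $\Pi_{p+1}/\Pi_p$ is independent of $(\Pi_p,\mathcal F_p)$ and has mean at most one. Hence $\mathsf E[\Pi_p\mid\mathcal F_p]$ is a supermartingale.

At $j=j_p$, the difference between the two sides of (14) is the total length by which the $l-1$ gaps covering $t_N-d_{j_p}$ extend further backward. Given $\mathcal F_p$, these gaps are independent, and each is known only to exceed its observed part. Therefore
$$\mathsf E[\Pi_p\mid\mathcal F_p]\ge\psi_*^{\,l-1}e^{\theta\zeta_p}.$$
Given $R_i=a$, the age $B_i$ has the law of $Q-a$ conditioned on $Q>a$. Thus
$$\mathsf E[\Pi_0\mid Q_N,R_1,\dots,R_{l-1}]=\mathsf M_Q(s)^{k-1}\prod_{i<l}\psi(R_i).$$
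Apply Ville's inequality conditionally on $Q_N$ and the $R_i$, at the level $\psi_*^{\,l-1}e^{\theta(\tau-X)}$, and take expectations. ∎

## 5 Incorporating overhead

We now take $Q=O+E$, with execution time $E\sim\text{Exp}(\mu)$ and an independent overhead $O\ge0$. We assume that $O$ is **new better than used** (NBU), meaning $\mathsf P[O>a+x]\le\mathsf P[O>a]\,\mathsf P[O>x]$ for $a,x\ge0$. This covers constant overhead, and also the constant-plus-exponential overhead fitted to Spark in [1]. The pre-departure overhead of [1] adds a deterministic amount to fork-join sojourn times, and we leave it out.

We regard the overhead as being served first. At any age, the remaining time of a task then lies stochastically between $E$ and $Q$. It follows that $\psi(a)/\psi_*\le\mathsf M_O(s)$. Also $R_i\le_{\rm st}Q$, because $R_i$ is a mixture of such remaining times. Under the conditions of Th. 2 we get
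$$\mathsf P[\hat T(n)\ge\tau]\le\mathsf M_O(s)^{l-1}\,\mathsf M_Q(s)^{k-1}\,\mathsf E\bigl[e^{\theta\max_{i\le l}Q_i}\bigr]\,e^{-\theta\tau}.$$
For $O=c$, the right side is the approximation of [1, Sec. 6.1] multiplied by $e^{\theta c(l-1)/l}$. Adding $c$ to the approximate quantile therefore makes it a rigorous bound.

### 5.1 Two-sided bounds with overhead

In the next theorem, all summands are independent.

**Theorem 3 (Fork-join model with overhead).** *Let $k\ge l$, let $Q=O+E$ be as above, and put*
$$Z=\text{Erlang}(k-l,l\mu)+(O_1+\dots+O_k)/l.$$
*For any arrival process independent of the tasks,*
$$y(n)+Z+\max_{i\le l}E_i\ \le_{\rm st}\ \hat T(n)\ \le_{\rm st}\ y(n)+Z+\max_{i\le l}Q_i. \tag{15}$$
*For Poisson arrivals of rate $\lambda$ with $\varrho=\lambda\kappa m<1$, the steady-state backlog has the law of $W^{\rm id}+Y$, where $Y\ge0$ and*
$$\mathsf E[Y]\le\tfrac12\lambda e^{\lambda m}\,\mathsf E[Q^2]. \tag{16}$$
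*If also $O=0$, then $Y\sim\text{Erlang}(K,l\mu)$, where, with $\alpha=\lambda/\mu$,*
$$\mathsf P[K=j]\ \propto\ (l-j)\,\frac{\alpha(\alpha+1)\cdots(\alpha+j-1)}{j!},\qquad0\le j<l.$$

For constant overhead $c$, the two sides of (15) differ by exactly $c$ at every quantile. Without overhead they coincide, and for Poisson arrivals we obtain the steady-state sojourn time distribution in explicit form.

*Proof.* Let $N=nk$. Because $k\ge l$ and completions almost surely do not coincide, all workers are busy just after $V_N$. Let $o_i$ and $E_i'$ be the remaining overhead and execution time on worker $i$ at that moment, and let $\bar o$ be the average of the $o_i$.

Condition on the arrivals, all overheads, and the completions up to $V_N$. The $E_i'$ are then iid $\text{Exp}(\mu)$, so they are independent of $\Gamma=V_N-A(n)+\bar o$ and of the $o_i$. Averaging the $l$ finishing times gives
$$\Gamma+\frac1l\sum_{i\le l}E_i'=y(n)+\frac{L(n)}{l}.$$
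Each side is a sum of two independent terms. Canceling the Laplace transform of $\text{Erlang}(l,l\mu)$ shows that $\Gamma$ has the law of $y(n)+Z$.

We have $\hat T(n)=\Gamma+\max_i\{E_i'+o_i-\bar o\}$. The exponential distribution function $F$ is log-concave, so $\prod_iF(x+\bar o-o_i)\le F(x)^l$. This proves the lower bound in (15).

For the upper bound, condition only on the history up to $V_N$, with each overhead revealed when it ends. The remaining task times are then independent, and each is stochastically at most $Q$. Since $V_N-A(n)\le\Gamma$, the bound follows.

For Poisson arrivals we use the known work decomposition law (see, e.g., [20]), whose derivation is short. Arrivals see the time-stationary backlog $y$. It falls at rate $1-I$, where $I$ is the fraction of idle workers and $\mathsf E[I]=1-\varrho$, and it jumps by $L/l$ at rate $\lambda$. Rate conservation for $e^{-zy}$ gives
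$$\mathsf E[e^{-zy}]=\frac{(1-\varrho)z}{z-\lambda(1-\mathsf E[e^{-zL/l}])}\cdot\frac{\mathsf E[Ie^{-zy}]}{\mathsf E[I]}.$$
The first factor is the Pollaczek–Khinchine transform of $W^{\rm id}$. The second defines $Y$, so $\mathsf E[Y]=\mathsf E[Iy]/\mathsf E[I]$.

A period with $I>0$ begins when a first worker falls idle. Since $k\ge l$, it ends at the next arrival. Given the history at its beginning, the workers' remaining times $v_i$ satisfy $v_i\le_{\rm st}Q$. Over such a period,
$$\mathsf E\!\int I\,dt=\frac1{l\lambda}\sum_i\mathsf E[e^{-\lambda v_i}]\ge\frac{e^{-\lambda m}}{\lambda},\qquad \mathsf E\!\int Iy\,dt\le\frac1{2l}\sum_i\mathsf E[v_i^2]\le\frac{\mathsf E[Q^2]}{2}.$$
Taking the ratio of long-run averages gives (16).

Finally let $O=0$, and let $\pi_j$ be the stationary probability of $j$ tasks in the system. For $1\le j<l$, balance between the states below $j$ and the others gives $j\mu\pi_j=\lambda\sum_{i<j}\pi_i$. Hence $\pi_j=\pi_0\,\alpha(\alpha+1)\cdots(\alpha+j-1)/j!$. In state $j<l$ we have $I=1-j/l$ and $y\sim\text{Erlang}(j,l\mu)$, which gives the law of $Y$. ∎

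### 5.2 Optimal granularity

We scale as in the experiments of [1], where the mean execution work of a job is one time unit per worker. Thus $Q=E^0/\kappa+O$, with $E^0$ and $O$ independent, $\mathsf E[E^0]=1$, and $\mathsf E[O]=c$. Arrivals are Poisson with a fixed rate $\lambda<1$. Put
$$g(z)=z+\frac{\lambda z^2}{2(1-\lambda z)},\qquad\beta=g'(1)=\frac12+\frac1{2(1-\lambda)^2},\qquad H_l=\sum_{i=1}^l\frac1i .$$
We minimize the steady-state mean sojourn time over all $k\ge l$ for which the system is stable.

**Corollary 1 (Optimal granularity).**

*(a) Let $E^0$ be exponential and $O=cO^0$, with $O^0$ a fixed NBU variable of mean one. Put $\gamma_l=H_l-1+\lambda/(2l(1-\lambda))$. For fixed $l$, as $c\to0$,*
$$\min_k\mathsf E[\hat T]=g(1)+2\sqrt{\beta\gamma_lc}+O(c),$$
*and every minimizer satisfies $\kappa^*=\sqrt{\gamma_l/(\beta c)}\,\bigl(1+O(c^{1/4})\bigr)$.*

*(b) Let $E^0$ be any unbounded variable of finite variance, and let $O=c$. Put $x_l=\mathsf E[\sup_{j\ge0}\{E_j^0-j/l\}]$, with $E_j^0$ iid copies of $E^0$. Every minimizer of $\mathsf E[T]$ satisfies*
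$$\lim_{l\to\infty}\ \limsup_{c\to0}\ \Bigl|\kappa^*\sqrt{\beta c/x_l}-1\Bigr|=0.$$

*Proof.* Starting from an empty system, the sojourn times increase stochastically to their steady-state limits [4], so our bounds on means pass to the limit. Let $\sigma_0^2=\operatorname{Var}(E^0)$. The Pollaczek–Khinchine formula and the convexity of $g$ give
$$\mathsf E[T^{\rm id}]=g(1+c\kappa)+\frac{\lambda\,(\sigma_0^2/\kappa+\kappa\operatorname{Var}(O))}{2l\,(1-\lambda(1+c\kappa))}\ \ge\ g(1)+\beta c\kappa+\frac{\lambda\sigma_0^2}{2l(1-\lambda)\kappa}. \tag{17}$$
The two sides of the inequality differ by $O(c)$ when $\kappa$ is of order $c^{-1/2}$.

(a) By Th. 3 with $\mu=\kappa$,
$$0\le\mathsf E[\hat T]-\mathsf E[T^{\rm id}]-\frac{H_l-1}{\kappa}\le\mathsf E\bigl[\max_{i\le l}O_i\bigr]+\tfrac12\lambda e^{\lambda m}\mathsf E[Q^2]. \tag{18}$$
So $\mathsf E[\hat T]\ge g(1)+\beta c\kappa+\gamma_l/\kappa$ for every stable $\kappa\ge1$, with equality up to $O(c)$ when $\kappa$ is of order $c^{-1/2}$. Taking the integer $k$ nearest to $l\sqrt{\gamma_l/(\beta c)}$ gives the stated minimum. A minimizer must then satisfy $\bigl(\sqrt{\beta c\kappa^*}-\sqrt{\gamma_l/\kappa^*}\bigr)^2=O(c)$, which gives the stated $\kappa^*$.

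(b) Applying (9) to $E^0$ shows that $x_l<\infty$. Let $c\to0$ with $\kappa$ of order $c^{-1/2}$. Then $\kappa r\to1+\sigma_0^2$, and dominated convergence gives
$$\kappa\,\mathsf E[X_k]=c\kappa+\mathsf E\bigl[\max_{j<k}\{E_j^0-j(1+c\kappa)/l\}\bigr]\to x_l.$$
By Th. 1(b) and (17), for all small $c$,
$$\bigl|\mathsf E[T]-g(1)-\beta c\kappa-x_l/\kappa\bigr|\le C/\kappa, \tag{19}$$
where $C$ depends only on $\lambda$ and $\sigma_0$. The minimum of $\mathsf E[T]$ is therefore $g(1)+O(\sqrt c)$ or less.

We next check that $\kappa^*$ is of order $c^{-1/2}$. The last task of a job has $h_0\ge0$, so (8) and (4) alone give only $T(n)\ge T^{\rm id}(n)-b_N$, and we treat three ranges separately.

- *Bounded $\kappa$.* Here we use $l$ large. As $c\to0$, Th. 1(b) and (17) give $\mathsf E[T]\ge g(1)+(\eta_l-o(1))/\kappa$, where
$$\eta_l=\mathsf E\bigl[\max_{j<l}E_j^0\bigr]-1-4(1+\sigma_0^2).$$
Since $E^0$ is unbounded, $\eta_l\to\infty$. Fix $l$ with $\eta_l>0$.
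- *Growing $\kappa$ with $c\kappa\to0$.* The same bounds give $\mathsf E[T]\ge g(1)+\beta c\kappa+(\eta_l-o(1))/\kappa$.
- *$c\kappa$ bounded away from zero.* Then $r\to0$, so $\mathsf E[T]\ge g(1)+\beta c\kappa-o(1)$.

Passing to subsequences, an excess of at most $O(\sqrt c)$ is possible only in the second range, and only with $\kappa^*$ of order $c^{-1/2}$.

Now write $\kappa^*=t\sqrt{x_l/(\beta c)}$ and use (19) to compare with $t=1$. This gives
$$t+\frac{1-C/x_l}{t}\le2+\frac{C}{x_l}+o(1).$$
Since $x_l\ge\eta_l\to\infty$, the claim follows. ∎

The product formula (1) shows that $x_l$ is of order $\ln l$ for exponential execution times, and of order $l^{1/(\nu-1)}$ for a Pareto tail with index $\nu>2$. In the regime of Cor. 1(b), the best number of tasks per worker thus grows like $\sqrt{\ln l}$ in the first case and like a power of $l$ in the second.

As an example, take the parameters of [1]: $l=50$, $\lambda=0.5\ \text{s}^{-1}$, and $O=2.6\ \text{ms}+\text{Exp}(2000\ \text{s}^{-1})$. Then $\gamma_l\approx3.51$ and $\beta=2.5$, and the leading term in Cor. 1(a) is about 21 tasks per worker. At $k=1000$, (17) and (18) place the mean in-sequence sojourn time of the model between $1.838$ s and $1.845$ s.

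## 6 Conclusions

With iid tasks of finite variance, a job in a single-queue fork-join system waits as it would under the ideal partition and is served as it would be under split-merge. The mean absolute error of this description is at most $6\,\mathsf E[Q^2]/\mathsf E[Q]$ for all $k$ and $l$ and every arrival process independent of the tasks. Memorylessness is replaced by a sample-path bound on the work in progress and a resampling argument around the straggler.

For light-tailed tasks the same description gives two-sided tail bounds, and under renewal arrivals the exponential bound of [1] extends to these tasks. Overhead can therefore be included in rigorous bounds. For Poisson arrivals and small overhead, the bounds locate the granularity that minimizes the mean sojourn time: for each $l$ with exponential execution times, and as $l\to\infty$ with general unbounded ones. Correlated task times are not covered by our analysis.

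## References

[1] S. Bora, B. Walker, and M. Fidler, "The tiny-tasks granularity trade-off: Balancing overhead vs. performance in parallel systems," arXiv:2202.11464, 2022.

[2] M. Fidler, B. Walker, and S. Bora, "Tiny tasks – a remedy for synchronization constraints in multi-server systems," in *Proc. IEEE INFOCOM*, 2020.

[3] K. Ousterhout et al., "The case for tiny tasks in compute clusters," in *Proc. HotOS*, 2013.

[4] J. Kiefer and J. Wolfowitz, "On the theory of queues with many servers," *Trans. Amer. Math. Soc.*, vol. 78, 1955.

[5] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.

[6] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[7] M. Fidler, B. Walker, and Y. Jiang, "Non-asymptotic delay bounds for multi-server systems with synchronization constraints," arXiv:1610.06309.

[8] M. F. Neuts, "An algorithmic solution to the GI/M/c queue with group arrivals," Tech. Rep. 78/2, University of Delaware, 1978.

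[9] R. Nelson, D. Towsley, and A. N. Tantawi, "Performance analysis of parallel processing systems," *IEEE Trans. Softw. Eng.*, vol. 14, 1988.

[10] J. S. Sadowsky and W. Szpankowski, "The probability of large queue lengths and waiting times in a heterogeneous multiserver queue I: Tight limits," *Adv. Appl. Probab.*, vol. 27, 1995.

[11] D. Gamarnik and D. A. Goldberg, "Steady-state GI/GI/n queue in the Halfin–Whitt regime," *Ann. Appl. Probab.*, vol. 23, 2013.

[12] Y. Li and D. A. Goldberg, "Simple and explicit bounds for multi-server queues with 1/(1−ρ) scaling," arXiv:1706.04628.

[13] Y. Hong, "An interpretable universal bound for multiserver queues via a leave-one-out technique," arXiv:2510.11015.

[14] I. Grosof, M. Harchol-Balter, and A. Scheller-Wolf, "WCFS: A new framework for analyzing multiserver systems," *Queueing Syst.*, vol. 102, 2022.

[15] C. P. Kruskal and A. Weiss, "Allocating independent subtasks on parallel processors," *IEEE Trans. Softw. Eng.*, vol. 11, 1985.

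[16] H. Bast, "On scheduling parallel tasks at twilight," *Theory Comput. Syst.*, vol. 33, 2000.

[17] E. G. Coffman, Jr., L. Flatto, and W. Whitt, "Stochastic limit laws for schedule makespans," *Stochastic Models*, vol. 12, 1996.

[18] F. Baccelli and P. Brémaud, *Elements of Queueing Theory*, 2nd ed. Springer, 2003.

[19] J. F. C. Kingman, "Inequalities in the theory of queues," *J. Roy. Statist. Soc. B*, vol. 32, 1970.

[20] Z. Scully, I. Grosof, and M. Harchol-Balter, "The Gittins policy is nearly optimal in the M/G/k under extremely general conditions," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 4, 2020.
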